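\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Exponential Advantage for Adaptive Tomography
of Prefix/Tree States under Pauli Basis Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing measurement bases in response to earlier outcomes can make tomography
exponentially cheaper. Goldar, Qin, Zhu, Gong, and Wakin proved this for
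single-copy Pauli basis measurements on a prefix/tree family of $n$-qubit
states. We give a short, self-contained proof of both halves of their theorem.
It uses one formula for the outcome distribution, and the inequalities of
Markov, Cauchy--Schwarz, and Jensen once each. The non-adaptive lower bound
comes from estimating a single number from above and from below: the Hellinger
affinity between the data from a random member of the family and the data from
its sibling in the tree. No relative entropy and no search for an under-sampled
prefix are needed. The proof gives explicit constants, needs no smallness
assumption on the coefficients, and also applies to the average error over the
family.
\end{abstract}

\section{Introduction}

\subsection{Overview}

The value of adaptivity in quantum state tomography depends on which states may
occur and which measurements are available. Goldar, Qin, Zhu, Gong, and
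Wakin~\cite{GQZGW} found a setting in which it is exponentially large. Each copy
of an $n$-qubit state is measured in one of the $3^n$ product Pauli bases, and
the state belongs to a known family indexed by a hidden string in
$\{X,Y,Z\}^n$. At trace-distance scale $\varepsilon$ and failure probability
$\eta$, an adaptive protocol succeeds with
$O(n^3\varepsilon^{-2}\log(n/\eta))$ copies. A non-adaptive one needs
$\Omega(3^n\varepsilon^{-2}\log(1/\eta))$.

This paper gives a simpler proof of that separation, for general coefficients.
Most of the work in~\cite{GQZGW} lies in the lower bound, which passes through
five lemmas. A prefix that the design rarely visits is located, and two states
are attached to it. The Kullback--Leibler (KL) divergence between their
transcripts is bounded above by the chain rule and an estimate for likelihood
ratios near one. It is bounded below by the log-sum inequality and an estimate
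for Bernoulli divergences.

We instead draw the pair of states at random, without looking at the design,
and study the affinity $\sum\sqrt{LL'}$ of the two likelihoods. Once a
non-adaptive schedule is fixed, this sum is a product over shots, and a given
factor differs from one with probability only $2/3^n$. One use of Jensen's
inequality then averages over the pair and over any randomness in the schedule.
The affinity also remains well behaved when some outcomes have probability
zero, where the KL divergence can be infinite. Thus one calculation covers all
physical coefficients.

\subsection{Related Work}

The closest work is~\cite{GQZGW}, which contains the only earlier proof of the
theorem that we know. Besides the family and the theorem, we take from it the
letter-by-letter search using prefix parities, and the comparison of two
strings that differ in the last letter. The distance between the two
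corresponding states, the fact that only two bases distinguish them, and a
special case of formula~\eqref{eq:law} below also appear there. We prove
everything that we use.

Other results on adaptivity concern different families or measurements. For
arbitrary states and arbitrary single-copy measurements, adaptivity does not
improve the trace-distance rate~\cite{CHLLS}. It helps polynomially for
learning stabilizer states~\cite{BEGMS}, and exponentially for shadow
tomography with two-copy measurements~\cite{CGZ}. A sequel
to~\cite{GQZGW} uses Fisher information to obtain an exponential gap against
all non-adaptive single-copy measurements~\cite{GQZGW2}. It treats the
estimation of a scalar parameter in other state families.

Our statistical tools are classical. The affinity is the coefficient of
Bhattacharyya~\cite{Bha}, and its use in two-point lower bounds, including our
Cauchy--Schwarz step, is Le Cam's method~\cite{LeCam}; see
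also~\cite[Chapter~2]{Tsy}. Related Chernoff-type quantities govern
non-adaptive designs in controlled sensing~\cite{NAV}. Averaging over a random
hidden Pauli string is common in quantum learning lower bounds, for example
in~\cite{CCHL}. The product score in our upper bound is the wealth of a
constant bet, as in testing by betting~\cite{WSR}.

\subsection{Contributions and Paper Organization}

The contribution is the shorter proof. It has three by-products: the adaptive
constant drops from $24$ to $12$, the lower bound needs no smallness condition
on the last coefficient, and the lower bound holds for a uniformly random
hidden string. Section~\ref{sec:setup} states the results and
Section~\ref{sec:family} computes the outcome law. Sections~\ref{sec:upper}
and~\ref{sec:lower} prove the two bounds. Section~\ref{sec:example}, which the
proofs do not use, shows that the lower bound must depend on the margin
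parameter $\delta$.

\section{Problem Setup and Main Results}
\label{sec:setup}

The model is that of~\cite{GQZGW}. All logarithms are natural.

\subsection{Measurement model and protocol classes}

Let $\cB=\{X,Y,Z\}^n$. A shot in basis $b\in\cB$ consumes one copy of $\rho$
and returns $o\in\{0,1\}^n$ with probability $\Tr(\Pi_o^{(b)}\rho)$, where
\[
\Pi_o^{(b)}=\bigotimes_{i=1}^n\frac{I+(-1)^{o_i}\sigma_{b_i}}{2}.
\]
We record the outcome through its prefix parities
$s_k=(-1)^{o_1+\dots+o_k}$. The map $o\mapsto s$ is a bijection onto
$\{\pm1\}^n$, and we write $p(s\mid b,\rho)=\Tr(\Pi_o^{(b)}\rho)$.

An $M$-copy protocol measures in bases $B_1,\dots,B_M$ and outputs an estimate
$\widehat\rho$. We collect all of its internal randomness in a seed $R$, so
that $\widehat\rho$ is a function of $R$ and the outcomes. In an
\emph{adaptive} protocol, $B_t$ is a function of $R$ and the first $t-1$
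outcomes. In a \emph{non-adaptive} protocol, it is a function of $R$ alone.

\subsection{Success criterion}

A protocol is \emph{$(\varepsilon,\eta)$-accurate} over a known family $\cF$ if
\[
\bbP_\rho\bigl[\tfrac12\|\widehat\rho-\rho\|_1>\varepsilon\bigr]\le\eta
\qquad\text{for every }\rho\in\cF .
\]

\subsection{The prefix/tree family}

Fix known real coefficients
$(\mu_1,\dots,\mu_n)=(\beta_1,\dots,\beta_{n-1},\alpha)$. For a hidden string
$a\in\cB$, put
\[
P_a^{(k)}=\sigma_{a_1}\otimes\dots\otimes\sigma_{a_k}\otimes I^{\otimes(n-k)},
\qquad
\rho_a=2^{-n}\Bigl(I+\sum_{k=1}^n\mu_kP_a^{(k)}\Bigr).
\]
The family is $\cF_n(\alpha,\beta)=\{\rho_a:a\in\cB\}$. We call it
\emph{physical} if its members are density matrices.

\subsection{Main results}

\begin{theorem}[Adaptive upper bound]
\label{thm:upper}
Let $\cF_n(\alpha,\beta)$ be physical with all coefficients nonzero, and let
$\eta\in(0,1)$. Some adaptive protocol uses
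\[
M_{\mathrm{ad}}\le12\log\Bigl(\frac{6n}{\eta}\Bigr)
\Bigl(\sum_{k=1}^{n-1}\beta_k^{-2}+\alpha^{-2}\Bigr)
\]
copies and, for every $a\in\cB$, recovers $a$ with probability at least
$1-\eta$. By returning the corresponding state, it is
$(\varepsilon,\eta)$-accurate for every $\varepsilon\ge0$.
\end{theorem}

The lower bound in~\cite{GQZGW} is expressed through the function
\[
\kl(\alpha)=\frac{1+\alpha}{2}\log(1+\alpha)+\frac{1-\alpha}{2}\log(1-\alpha)
=\sum_{j\ge1}\frac{\alpha^{2j}}{2j(2j-1)} .
\]
The series shows that $\alpha^2/2\le\kl(\alpha)\le\alpha^2$ for $|\alpha|\le1$.

\begin{theorem}[Non-adaptive lower bound]
\label{thm:lower}
Let $\cF_n(\alpha,\beta)$ be physical, with $\alpha\ne0$ and
$\sum_{k<n}|\beta_k|\le1-\delta$ for some $\delta>0$. Let $\eta\in(0,1/4]$ and
$0<c_0<1/(2\sqrt2)$. Every non-adaptive protocol that is
$(c_0|\alpha|,\eta)$-accurate over $\cF_n(\alpha,\beta)$ uses
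\[
M_{\mathrm{nonad}}
\ge\frac{\delta}{5}\,\frac{3^{n-1}}{\alpha^2}\log\frac1\eta
\ge\frac{\delta}{10}\,\frac{3^{n-1}}{\kl(\alpha)}\log\frac1\eta
\]
copies. This remains true if the failure probability is at most $\eta$ only on
average over a uniformly random hidden string.
\end{theorem}

\paragraph{Comparison with the original statement.}
The April 2026 version of~\cite[Theorem~2]{GQZGW} treats $\delta$ as a constant
and writes a prefactor $c_1$, which it calls universal. Its proof absorbs a
factor $\delta$ into $c_1$. Theorem~\ref{thm:lower} is that statement with
$c_1=\delta/10$. The reading in which $c_1$ is also independent of $\delta$ is
false, and linear dependence on $\delta$ is the best possible
(Proposition~\ref{prop:delta}). A revised version of~\cite{GQZGW} displays the
factor $\delta$ and adds the hypothesis $|\alpha|\le\delta/2$, which we do not
need.

\begin{corollary}[Polynomial versus exponential]
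\label{cor:gap}
Let $n\ge2$, $\varepsilon\in(0,1)$, $\alpha=\varepsilon/4$, and
$\beta_k=\varepsilon/(4(n-1))$ for all $k<n$. The family is physical, and each
member has trace distance between $\varepsilon/8$ and $\varepsilon/4$ from
$I/2^n$. Furthermore:
\begin{enumerate}[label=(\roman*)]
\item for $\eta\in(0,1)$, an adaptive protocol recovers every member with
probability at least $1-\eta$ from at most
$192\,n^3\varepsilon^{-2}\log(6n/\eta)=O(n^3\varepsilon^{-2}\log(n/\eta))$
copies;
\item for $\eta\in(0,1/4]$, every $(\varepsilon/12,\eta)$-accurate non-adaptive
protocol uses at least $\frac45\,3^{n}\varepsilon^{-2}\log(1/\eta)$ copies.
\end{enumerate}
\end{corollary}

\section{Prefix/Tree Family and Intuition}
\label{sec:family}

Let $\ell(a,b)\in\{0,\dots,n\}$ be the length of the longest common prefix of
$a$ and $b$.

\begin{lemma}[Outcome law and physicality]
\label{lem:law}
For all $a,b\in\cB$ and $s\in\{\pm1\}^n$,
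\begin{equation}
p(s\mid b,\rho_a)=2^{-n}\Bigl(1+\sum_{k\le\ell(a,b)}\mu_ks_k\Bigr).
\label{eq:law}
\end{equation}
The family is physical if and only if $\sum_{k=1}^n|\mu_k|\le1$.
\end{lemma}

\begin{proof}
The trace $\Tr(\Pi_o^{(b)}P_a^{(k)})$ is a product over qubits. Qubit $i\le k$
contributes $(-1)^{o_i}$ if $a_i=b_i$ and $0$ otherwise, and qubit $i>k$
contributes $1$. This gives~\eqref{eq:law}. Since $\rho_a$ is diagonal in the
basis $a$, its eigenvalues are the numbers~\eqref{eq:law} with $b=a$. They sum
to one, and the least is $2^{-n}(1-\sum_k|\mu_k|)$.
\end{proof}

Both bounds can be read from~\eqref{eq:law}. The sign $s_k$ has mean $\mu_k$ if
the first $k$ letters of the basis are right, and mean zero otherwise. A
learner who knows $k-1$ letters can therefore find the next by identifying the
biased coin among three. On the other hand, changing the last letter of $a$
changes the outcome law in only two of the $3^n$ bases, and a schedule chosen
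in advance will seldom use them.

\section{Adaptive Upper Bound}
\label{sec:upper}

The protocol has stages $k=1,\dots,n$. At stage $k$ it holds estimates
$\widehat a_1,\dots,\widehat a_{k-1}$. For each $c\in\{X,Y,Z\}$ it takes
$m_k=\lceil4\mu_k^{-2}\log(2n/\eta)\rceil$ shots in the basis
$(\widehat a_1,\dots,\widehat a_{k-1},c,X,\dots,X)$ and forms the score
\[
W_c=\prod_{\text{these shots}}\Bigl(1+\frac{\mu_ks_k}{2}\Bigr),
\]
which is positive because $|\mu_k|\le1$. It lets $\widehat a_k$ be a letter of
highest score.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the first $k-1$ estimates being right. For $c\ne a_k$, the sign
$s_k$ has mean zero by~\eqref{eq:law}, so $\bbE W_c=1$. For $c=a_k$ it has mean
$\mu_k$, so
\[
\bbE\,\frac{1}{1+\mu_ks_k/2}
=\bbE\,\frac{1-\mu_ks_k/2}{1-\mu_k^2/4}
=\frac{1-\mu_k^2/2}{1-\mu_k^2/4}
\le1-\frac{\mu_k^2}{4}.
\]
By Markov's inequality and independence of the shots, each wrong letter $c$
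satisfies
\[
\bbP[W_c\ge W_{a_k}]\le\bbE[W_c]\;\bbE[1/W_{a_k}]
\le e^{-m_k\mu_k^2/4}\le\frac{\eta}{2n}.
\]
There are $n$ stages at which a first mistake can occur and two wrong letters
at each, so the protocol fails with probability at most $\eta$. It uses
$3\sum_km_k$ copies, and $m_k\le4\mu_k^{-2}\log(6n/\eta)$ because
$4\mu_k^{-2}\log3\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}, opening claims and (i)]
Here $\sum_k|\mu_k|=\varepsilon/2$, so the family is physical. The eigenvalues
found in Lemma~\ref{lem:law} give $\|\rho_a-I/2^n\|_1=\bbE|\sum_k\mu_ks_k|$ for
uniform $s$. This is at most $\varepsilon/2$ and at least
$\bbE[s_n\sum_k\mu_ks_k]=\varepsilon/4$. For (i), insert
$\sum_k\mu_k^{-2}=16\varepsilon^{-2}((n-1)^3+1)\le16n^3\varepsilon^{-2}$ into
Theorem~\ref{thm:upper}.
\end{proof}

\section{Non-Adaptive Lower Bound}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
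Increasing $\delta$ strengthens the claim, so take
$\delta=1-\sum_{k<n}|\beta_k|$. Lemma~\ref{lem:law} gives
$|\alpha|\le\delta\le1$, and hence $\kappa:=\alpha^2/\delta\le1$.

Draw $a\in\cB$ uniformly and independently of the seed $R$. Let $a'$ be $a$
with its last letter advanced along the cycle $X\to Y\to Z\to X$. Then $a'$ is
also uniform and independent of $R$. Given $(a,R)$, an outcome sequence
$\bs=(s^{(1)},\dots,s^{(M)})$ has probabilities
\[
L=\prod_{t=1}^Mp(s^{(t)}\mid B_t,\rho_a),
\qquad
L'=\prod_{t=1}^Mp(s^{(t)}\mid B_t,\rho_{a'})
\]
under the two states. With $\bbE$ denoting the average over $(a,R)$, we bound
\[
A=\bbE\sum_{\bs}\sqrt{LL'}
\]
from both sides.

\medskip\noindent\emph{Accuracy makes $A$ small.}
The operators $P_a^{(n)}$ and $P_{a'}^{(n)}$ anticommute, so
$(\rho_a-\rho_{a'})^2=2\alpha^24^{-n}I$. The two states are thus at trace
distance $|\alpha|/\sqrt2>2c_0|\alpha|$, and every output is a failure for at
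least one of them. It follows that $\theta:=\bbE\sum_{\bs}\min(L,L')$ is at
most the sum of the two average failure probabilities, so $\theta\le2\eta\le1$.
Since $LL'=\min(L,L')\max(L,L')$ and $\bbE\sum_{\bs}\max(L,L')=2-\theta$,
Cauchy--Schwarz gives
\begin{equation}
A^2\le\theta(2-\theta)\le4\eta(1-\eta)\le\eta^{1/5}.
\label{eq:small}
\end{equation}
The last step holds because $4\eta^{4/5}(1-\eta)$ increases on $(0,1/4]$ to the
value $(243/256)^{1/5}$.

\medskip\noindent\emph{Non-adaptivity keeps $A$ large.}
The bases do not depend on $\bs$, so the sum factors:
\[
A=\bbE\prod_{t=1}^M\gamma_t,
\qquad
\gamma_t=\sum_{s}\sqrt{p(s\mid B_t,\rho_a)\,p(s\mid B_t,\rho_{a'})}.
\]
If $B_t\notin\{a,a'\}$, then $\ell(a,B_t)=\ell(a',B_t)$, and $\gamma_t=1$
by~\eqref{eq:law}. Otherwise the two laws are $2^{-n}q$ and
$2^{-n}(q+\alpha s_n)$ in some order, where
$q=1+\sum_{k<n}\beta_ks_k\ge\delta$. In that case
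\[
2-2\gamma_t
=2^{-n}\sum_s\bigl(\sqrt{q+\alpha s_n}-\sqrt q\,\bigr)^2
=2^{-n}\sum_s\frac{\alpha^2}{\bigl(\sqrt{q+\alpha s_n}+\sqrt q\,\bigr)^2}
\le\kappa,
\]
so $\gamma_t\ge1-\kappa/2\ge2^{-\kappa}$, as $2^{-x}$ lies below its chord on
$[0,1]$. Let $N$ count the times $t$ with $B_t\in\{a,a'\}$. The schedule is
independent of $a$, so $\bbE N=2M/3^n$, and Jensen's inequality gives
\begin{equation}
A\ge\bbE\,2^{-\kappa N}\ge2^{-2\kappa M/3^n}.
\label{eq:large}
\end{equation}

Together, \eqref{eq:small} and~\eqref{eq:large} yield
$M\ge3^n\log(1/\eta)/(20\kappa\log2)$. The theorem follows from $20\log2<15$
and $\alpha^2\le2\kl(\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}(ii)]
Apply Theorem~\ref{thm:lower} with $\alpha=\varepsilon/4$, $\delta=3/4$, and
$c_0=1/3$.
\end{proof}

\section{Illustration of the Dependence on the Margin}
\label{sec:example}

A two-qubit example shows that the factor $\delta$ in Theorem~\ref{thm:lower}
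is needed.

\begin{proposition}[The factor $\delta$ is necessary]
\label{prop:delta}
Let $n=2$, $\alpha=\delta\in(0,1)$, and $\beta_1=1-\delta$. The family is
physical, and for every $\eta\in(0,1)$ a non-adaptive protocol recovers the
hidden string with probability at least $1-\eta$ from
$9\lceil4\delta^{-1}\log(8/\eta)\rceil$ copies.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:law} gives physicality. It also shows that the outcome
$s=(-1,-1)$ has probability zero in the basis $a$, and at least $\delta/4$ in
each of the other eight bases. Measure every basis
$m=\lceil4\delta^{-1}\log(8/\eta)\rceil$ times, and return one in which this
outcome never occurred. The error probability is at most
$8e^{-m\delta/4}\le\eta$.
\end{proof}

For this family and $\eta\le1/4$, Theorem~\ref{thm:lower} gives
$\frac35\delta^{-1}\log(1/\eta)$, which is therefore tight up to an absolute
constant. A prefactor independent of $\delta$ would demand order
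$\delta^{-2}\log(1/\eta)$ copies, contradicting the proposition as
$\delta\to0$. The example also shows the benefit of the affinity. One shot in
the basis $a$ already makes the KL divergence of the law under $\rho_{a'}$ from
the law under $\rho_a$ infinite, although that shot barely distinguishes the
two states when $\delta$ is small.

\section{Discussion and Future Directions}

The separation rests on formula~\eqref{eq:law}. The upper bound uses only the
means of the signs $s_k$. The lower bound uses only that siblings are far apart
in trace distance, have the same outcome law in all but two bases, and have
affinity at least $2^{-\alpha^2/\delta}$ in those two.

Goldar et al.\ ask whether such gaps persist under average-case
criteria~\cite{GQZGW}. The last sentence of Theorem~\ref{thm:lower} shows that
they do for the uniform prior on their family. We have not studied protocols
between the two extremes. The search in Section~\ref{sec:upper} uses $n$
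batches of measurements, and it would be interesting to determine the optimal
number of copies for each smaller number of batches.

\begin{thebibliography}{99}

\bibitem{GQZGW}
A.~Goldar, Z.~Qin, Z.~Zhu, Z.-X.~Gong, and M.~B.~Wakin,
``An exponential advantage for adaptive tomography of structured states under
Pauli basis measurements,'' arXiv:2604.26043 (2026).

\bibitem{CHLLS}
S.~Chen, B.~Huang, J.~Li, A.~Liu, and M.~Sellke,
``When does adaptivity help for quantum state learning?''
FOCS 2023; arXiv:2206.05265.

\bibitem{BEGMS}
L.~Bittel, J.~Eisert, W.~Gong, A.~A.~Mele, and L.~Schatzki,
``Adaptivity is all you need: Optimal stabilizer learning using just
single-copy measurements,'' arXiv:2610.02031 (2026).

\bibitem{CGZ}
S.~Chen, W.~Gong, and Z.~Zhang,
``Adaptivity can help exponentially for shadow tomography,''
arXiv:2412.19022.

\bibitem{GQZGW2}
A.~Goldar, Z.~Qin, Z.~Zhu, Z.-X.~Gong, and M.~B.~Wakin,
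``Adaptive local measurements for quantum learning can exponentially outperform
nonadaptive global measurements,'' arXiv:2610.38922 (2026).

\bibitem{Bha}
A.~Bhattacharyya,
``On a measure of divergence between two statistical populations defined by
their probability distributions,''
Bull.\ Calcutta Math.\ Soc.\ \textbf{35}, 99--109 (1943).

\bibitem{LeCam}
L.~Le~Cam,
``Convergence of estimates under dimensionality restrictions,''
Ann.\ Statist.\ \textbf{1}, 38--53 (1973).

\bibitem{Tsy}
A.~B.~Tsybakov,
\emph{Introduction to Nonparametric Estimation}, Springer (2009).

\bibitem{NAV}
S.~Nitinawarat, G.~Atia, and V.~V.~Veeravalli,
``Controlled sensing for multihypothesis testing,''
IEEE Trans.\ Automat.\ Control \textbf{58} (2013); arXiv:1205.0858.

\bibitem{CCHL}
S.~Chen, J.~Cotler, H.-Y.~Huang, and J.~Li,
``Exponential separations between learning with and without quantum memory,''
FOCS 2021; arXiv:2111.05881.

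\bibitem{WSR}
I.~Waudby-Smith and A.~Ramdas,
``Estimating means of bounded random variables by betting,''
J.~R.\ Stat.\ Soc.\ Ser.~B \textbf{86} (2024); arXiv:2010.09686.

\end{thebibliography}

\end{document}
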